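# Distributed Nearest Neighbor Classification from Local Comparisons: Algorithm and Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor (NN) classifiers need only comparisons between distances. When $N$ observations are spread over $m$ machines and comparisons are made within machines, existing classifiers reach the minimax rate only for $m\lesssim N^{2\beta/(2\beta+d)}$, where $\beta\le 1$ is the smoothness and $d$ the dimension. We show that this limit can be exceeded by a power of $N$, and we find the true limit for every $d\ge2$. With neighbor lists of length $\ell$, the minimax rate is attainable if and only if $m\lesssim \ell^{2d-1}N^{2\beta/(2\beta+d)}$. With complete lists, it is attainable if and only if $m\lesssim N^{1-1/(4\beta+2d)}$. If each machine observes its own unknown increasing transformation of the distances, the limit over all classifiers is $N^{1-1/(6\beta+3d)}$. These statements follow from one necessary and sufficient condition that covers arbitrary sub-sample sizes. In our classifier, a small machine votes only when the query and its nearest neighbor rank the remaining points in nearly the same way. A data-driven version adapts to the smoothness and the margin at the cost of a logarithm.

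**Keywords:** Distributed Learning, Ordinal Data, Adaptive Procedure, Minimax Lower Bound, Binary Classification

## 1 Introduction

A nearest neighbor (NN) classifier only needs to know which of two distances is smaller. It can therefore be run on similarity judgments, on the ranked output of a search index, or on uncalibrated scores. Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent draws from a distribution $P$ on $[0,1]^d\times\{0,1\}$, and use the Euclidean distance. Put $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $\zeta(x)=|\eta(x)-1/2|$. The Bayes classifier is $f^*(x)=\mathbb I(\eta(x)\ge1/2)$, and the regret of a classifier $\widehat f$ is
$$
\mathcal R(\widehat f)=\mathbb P(\widehat f(X)\ne Y)-\mathbb P(f^*(X)\ne Y)=\mathbb E\big[2\zeta(X)\,\mathbb I(\widehat f(X)\neq f^*(X))\big],
$$
where $(X,Y)\sim P$ is independent of the data. Under smoothness $\beta$ and margin exponent $\alpha$, the minimax regret is of order $N^{-\beta(1+\alpha)/(2\beta+d)}$ (Audibert and Tsybakov, 2007).

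Suppose that the data are stored on $m$ machines, and that distances can be compared within a machine but not between machines. This paper determines how small the machines can be before the minimax rate is lost.

**Notation:** We write $\mu$ for the law of $X$, $\Omega$ for its support, $\lambda$ for Lebesgue measure, and $B(x,r)$ for the open ball. The symbols $c,C$ denote positive constants that may change between lines. They, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$, never depend on $N$, $m$, the sub-sample sizes, the list lengths or the query.

### 1.1 Related Work

Qiao et al. (2019) and Duan et al. (2018) aggregated local NN classifiers trained on sub-samples of equal size. Liu, Xu and Shang (2021), whose work is our starting point, allowed unequal sizes. They chose the number of neighbors by a stopping rule of the kind introduced by Cai and Wei (2021) and Balsubramani et al. (2019). Their classifier is minimax up to a logarithm when every machine holds at least $N^{1-\epsilon}$ points with $\epsilon<2\beta/(2\beta+d)$. For smaller machines of common size $n$ they obtained the rate $n^{-\beta(1+\alpha)/d}$, up to logarithms, and left its optimality open. Qiao et al. (2019) asked for the sharp number of machines for their majority vote, and Shang and Cheng (2017) studied the analogous question for smoothing splines.

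If distances are measured on a common scale, there is no limit on $m$, because the local neighbor lists can be merged. Predd et al. (2006) and Ryu and Kim (2022) use such distances to decide which machines vote. Without a common scale, a machine must infer from its own comparisons whether its nearest point is close enough to the query.

Disagreement between two rankings is an established proxy for distance. It appears in the permutation indexes of Chávez et al. (2008) and in the Kendall kernel of Kleindessner and von Luxburg (2017), and Fagin et al. (2003) define it for truncated lists. The bisectors of $n$ generic points cut $\mathbb R^d$ into order $n^{2d}$ cells (Skala, 2009), which suggests a resolution of $n^{-2}$. In work on ordinal embedding that followed Arias-Castro (2017), Ellenberg and Jain (2019) observed that some point of a random sample can move by nearly $n^{-2}$ without changing any triplet comparison. They also gave numerical evidence that this scale is the right one. These papers do not give regret bounds.

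### 1.2 Our Contribution

For machines of common size $n=N/m$ and $d\ge2$, our results are as follows.

| Information on each machine | Resolution $\Lambda$ | Minimax rate attainable if and only if |
|---|---|---|
| Neighbor lists of depth $\ell\le n$ | $n^{1/d}\ell^{2-1/d}$ | $m\lesssim \ell^{2d-1}N^{2\beta/(2\beta+d)}$ |
| All triplet comparisons | $n^2$ | $m\lesssim N^{1-1/(4\beta+2d)}$ |
| All quadruplet comparisons, or uncalibrated distances | $n^3$ | $m\lesssim N^{1-1/(6\beta+3d)}$ |

For $\beta=1$ and $d=10$, earlier theory permits about $N^{1/6}$ machines, whereas triplet comparisons permit $N^{23/24}$. As $d$ grows, the first exponent tends to zero and the second tends to one.

**(1) A classifier for small machines.** One additional neighbor search per machine achieves the first two rows. In particular, the slow rate of Liu, Xu and Shang (2021) can be improved by a power of $N$ under their assumptions, still using only comparisons.

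**(2) Matching necessary conditions.** The lower bounds allow unlimited communication and computation, and they hold even if $\mu$ and the coordinates of the query are known. For uncalibrated distances they apply to every measurable classifier.

Section 2 describes the classifier, Section 3 states the results, and Section 4 concludes. The Appendix contains all proofs.

## 2 Distributed Nearest Neighbor Classifier with Abstention

Machine $j$ holds $n_j\ge1$ observations, with $n_1+\dots+n_m=N$. Given a query $x$, its *record* consists of its labels and a set of comparisons. We consider two kinds of machines, which may be mixed. Ties are broken by index.

* A **list machine of depth $\ell_j\in\{1,\dots,n_j\}$** knows the order of its sample points by distance to $x$. For each sample point, it also knows the ordered list of that point's $\min(\ell_j+1,n_j)$ nearest neighbors among $x$ and the other sample points. Its *resolution* is $\Lambda_j=n_j^{1/d}\ell_j^{2-1/d}$. Depth $\ell_j=n_j$ gives all triplet comparisons.
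* A **quadruplet machine** knows the order of all pairwise distances among $x$ and its sample points. Its resolution is $\Lambda_j=n_j^3$.

In both cases $\Lambda_j\ge n_j^{1/d}$. A classifier is *comparison-based* if its prediction at $x$ is a measurable, possibly randomized, function of $x$ and the $m$ records. The classifiers of Qiao et al. (2019), Duan et al. (2018) and Liu, Xu and Shang (2021) are comparison-based at every depth.

Let $X^j_{(i)}$ be the $i$th nearest point to $x$ on machine $j$, with label $Y^j_{(i)}$. Put $y=X^j_{(1)}$, and call the other $n_j-1$ points *pivots*. The machine computes a *discrepancy* $T_j$ from its record.

* On a list machine, $T_j$ counts the ordered pairs $(a,b)$ such that $a$ is among the $\ell_j$ pivots nearest to $x$, $b$ is among the $\ell_j$ pivots nearest to $y$, and
$$
\|a-x\|<\|b-x\|,\qquad \|b-y\|<\|a-y\|. \tag{1}
$$
At full depth this is the Kendall distance between the two rankings of the pivots.
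* On a quadruplet machine, $T_j$ counts the ordered triples $(a,b,b')$ of distinct pivots such that
$$
\|b-b'\|\ \text{ lies strictly between }\ \|a-x\|\ \text{ and }\ \|a-y\|. \tag{2}
$$

At bandwidth $h\in(0,1]$, machine $j$ contributes the labels of its $k_j(h)$ nearest points, where
$$
k_j(h)=\begin{cases}\lfloor n_jh^d\rfloor,& n_jh^d\ge1,\\ \mathbb I\big(\max(T_j,1)\le\Lambda_jh\big),& n_jh^d<1.\end{cases}
$$
This number is nondecreasing in $h$ and does not depend on the labels. Define
$$
K(h)=\sum_{j}k_j(h),\qquad S(h)=\sum_j\sum_{i\le k_j(h)}\big(Y^j_{(i)}-\tfrac12\big),\qquad \widehat f_h(x)=\mathbb I(S(h)\ge0).
$$
We also need two deterministic effective sample sizes,
$$
N_-(h)=\sum_j n_j\,\mathbb I(\Lambda_jh\ge1),\qquad N_+(h)=\sum_j n_j\min(1,\Lambda_jh).
$$

> **Algorithm 1: Adaptive NN Classifier with Abstention**
>
> **Input:** a query $x$ and the $m$ records.
>
> **Initialization:** each machine computes $T_j$; set $h=2^{-\lceil\log_2N\rceil}$.
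>
> 1. Collect the votes at bandwidth $h$, and compute $K(h)$ and $S(h)$.
> 2. Stop if $|S(h)|>2\sqrt{K(h)\log N}$, or $N_-(h)h^{2+d}\ge\log N$, or $h=1$.
> 3. Otherwise double $h$ and return to step 1.
>
> **Output:** $\widehat f(x)=\widehat f_h(x)$.

The second condition in step 2 is a version of the early stopping rule of Liu, Xu and Shang (2021). On a list machine, $T_j$ requires only the leading neighbors of $x$ and of $y$. A machine that contributes at most one vote sends one label and the first bandwidth at which it votes, which takes $O(\log\log N)$ bits.

The idea behind the algorithm is the following. When $n_jh^d<1$, the nearest point on machine $j$ is usually too far from $x$. Rounding the number of votes up to one then creates a bias that averaging cannot remove. The discrepancy is of order $\Lambda_j\|x-y\|$, so it identifies the few machines whose nearest point happens to lie within about $h$ of the query. This works down to $h=1/\Lambda_j$, which can be far below the sample spacing $n_j^{-1/d}$.

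## 3 Asymptotic Properties

### 3.1 Technical Assumptions

Throughout, $d\ge2$ and $N\ge3$. The assumptions are those of Liu, Xu and Shang (2021).

**Assumption 1** (Strong density). The law $\mu$ has a density between $c_\lambda$ and $1/c_\lambda$ on $\Omega$. Moreover, $\lambda(\Omega\cap B(x,r))\ge c_\lambda\lambda(B(x,r))$ for $x\in\Omega$ and $0<r<r_\lambda$.

**Assumption 2** (Smoothness). For some $\beta\in(0,1]$, $|\eta(x)-\eta(x')|\le C_\beta\|x-x'\|^\beta$ on $\Omega$.

**Assumption 3** (Margin). For some $\alpha\in[0,d/\beta]$, $\mathbb P(\zeta(X)<t)\le C_\alpha t^\alpha$ for $0<t\le1/2$.

No smoothness is required of the density or of the boundary of $\Omega$. Let $\mathcal P$ be the class of distributions satisfying these assumptions with fixed constants, and let
$$
\mathcal R^*=\inf_{\widetilde f\ \text{comparison-based}}\ \sup_{P\in\mathcal P}\mathcal R(\widetilde f).
$$
The upper bounds hold for all values of the constants. For lower bounds, we take $r_\lambda\le1$, $c_\lambda$ sufficiently small and $C_\alpha$ sufficiently large, depending only on $d,\alpha,\beta,C_\beta$.

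### 3.2 Theoretical Results in General Setting

We begin with Algorithm 1, which uses neither $\alpha$, $\beta$ nor the constants in the assumptions.

**Theorem 1.** *For every $h\in(0,1]$ with $N_-(h)h^{2\beta+d}\ge\log N$, the output of Algorithm 1 satisfies*
$$\sup_{P\in\mathcal P}\mathcal R(\widehat f)\lesssim h^{\beta(1+\alpha)}.$$

If $\beta$ is known, the logarithm can be removed.

**Theorem 2** (Fixed bandwidth). *For every $h\in(0,1]$ with $N_-(h)h^{2\beta+d}\ge1$,*
$$\sup_{P\in\mathcal P}\mathcal R(\widehat f_h)\lesssim h^{\beta(1+\alpha)}.$$

Most small machines have no point near the query, so even a low rate of false acceptance could overwhelm the useful votes. Both theorems therefore rest on the following tail bound.

**Lemma 1.** *Consider a machine of size $n$ and resolution $\Lambda$. Fix $x,y\in\Omega$ with $r=\|x-y\|>0$, and compute the discrepancy $T$ from $n-1$ independent pivots with law $\mu$. Let $E$ be the event that no pivot lies in $B(x,r)$. Under Assumption 1:*

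*(a) $\mathbb ET\lesssim\Lambda r$;*

*(b) for every integer $p\ge1$ and all $t\ge1$, $\ \mathbb P(E,\ T\le t)\le C_p\,\big(t/(\Lambda r)\big)^p$.*

The next theorem limits every possible use of the records.

**Theorem 3** (Lower bound). *For every $h\in(0,1]$ with $N_+(h)h^{2\beta+d}\le1$, we have $\mathcal R^*\gtrsim h^{\beta(1+\alpha)}$.*

Together these bounds give our main result. It says that a fixed fraction of the data must lie on machines that resolve the optimal bandwidth.

**Theorem 4** (Sharp condition). *Let the number, sizes, kinds and depths of the machines depend arbitrarily on $N$. Then $\mathcal R^*\asymp N^{-\beta(1+\alpha)/(2\beta+d)}$ if and only if, for some $c>0$ and all large $N$,*
$$
\sum_{j=1}^m n_j\,\mathbb I\big(\Lambda_j\ge cN^{1/(2\beta+d)}\big)\ge cN. \tag{3}
$$
*Under (3), Algorithm 1 has regret $O\big((N/\log N)^{-\beta(1+\alpha)/(2\beta+d)}\big)$ uniformly over $\mathcal P$.*

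One might hope to do better by transmitting numerical scores. In the *uncalibrated model*, machine $j$ observes its labels and the values $g_j(\|a-b\|)$ for all pairs $a,b$ among $x$ and its sample points. Each $g_j$ is an unknown strictly increasing function, fixed before the data are drawn. A classifier may be any measurable, possibly randomized, function of $x$ and all these observations.

**Theorem 5** (Uncalibrated distances). *Put $\Lambda_j=n_j^3$. Theorems 3 and 4 remain true if $\mathcal R^*$ is replaced by*
$$\inf_{\widetilde f}\ \sup_{P\in\mathcal P,\ g_1,\dots,g_m}\mathcal R(\widetilde f),$$
*where the infimum is over all classifiers in the uncalibrated model.*

### 3.3 Theoretical Results with $n_1=\dots=n_m$

**Theorem 6.** *Suppose that all machines have the same size and the same resolution $\Lambda$.*

*(a) $\mathcal R^*\asymp N^{-\beta(1+\alpha)/(2\beta+d)}$ if and only if $\Lambda\gtrsim N^{1/(2\beta+d)}$.*

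*(b) If $\Lambda\le N^{1/(2\beta+d)}$, then*
$$(N\Lambda)^{-\beta(1+\alpha)/(2\beta+d+1)}\lesssim\mathcal R^*\lesssim\Lambda^{-\beta(1+\alpha)}.$$

Substituting $n=N/m$ into part (a) gives the table in Section 1.2. At bounded depth the threshold is the phase transition of Liu, Xu and Shang (2021). At depth $\ell$, the local size $n$ in their condition is replaced by $n\ell^{2d-1}$. Beyond the new threshold, complete lists improve their rate $n^{-\beta(1+\alpha)/d}$ to $n^{-2\beta(1+\alpha)}$. The lower bound in part (b) shows that exceeding the threshold by a power of $N$ costs a power of $N$ in regret.

## 4 Conclusion

We have determined exactly which sub-sample sizes allow local comparisons, or uncalibrated distances, to attain the minimax rate of the pooled sample. A simple abstention rule attains it whenever this is possible.

Three questions are not settled here. The two bounds in Theorem 6(b) agree at the threshold but not beyond it. We do not show that the logarithm in Theorem 1 is necessary. Finally, our geometric argument requires $d\ge2$.

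## Appendix A: Mathematical Proofs

Assumption 1 implies
$$
cs^d\le\mu(B(z,s))\le Cs^d\qquad(z\in\Omega,\ 0<s\le\sqrt d). \tag{4}
$$
A spherical shell of width $t$ and outer radius $s$ has $\mu$-measure at most $Cts^{d-1}$. When treating one machine we drop the index $j$. For a list machine we put $\rho=(\ell/n)^{1/d}\le1$, so that
$$\Lambda=n^2\rho^{2d-1}=\ell^2/\rho.$$
In Lemmas 2–4, the pivots are independent with law $\mu$, and $x\in\Omega$ is fixed.

### A.1 Preliminary Lemmas

**Lemma 2.** *Consider $n-1$ pivots, a unit vector $\omega$, and $0<t\le4\rho$. Each of the following counts has expectation $O(\Lambda t)$.*

*(a) The number of ordered pairs $(a,b)$ of distinct pivots such that, for $z=x$ or $z=a$, we have $\big|\|b-z\|-\|a-x\|\big|\le2t$ and the ball $B(z,\|a-x\|/3)$ contains at most $\ell$ other pivots.*

*(b) The number of pivots $a$ such that $|\langle a-x,\omega\rangle|\le t$ and $B(a,\|a-x\|/3)$ contains at most $\ell$ other pivots.*

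*Proof.* Let $z\in\Omega$ and $s\le\sqrt d$. The probability that at most $\ell$ of $(n-3)_+$ pivots fall in $B(z,s/3)$ is at most $Ce^{-c(s/\rho)^d}$. This is trivial when $s/\rho$ is bounded, which includes the case $n<6$. Otherwise the mean count is at least $c\ell(s/\rho)^d\ge2\ell$ by (4), and the Chernoff bound applies.

In (a), given $a$, the point $b$ is confined to a shell of width at most $4t$. The expectation is therefore at most
$$
Cn^2t\int e^{-c(\|a-x\|/\rho)^d}(\|a-x\|+\rho)^{d-1}\,da\lesssim n^2t\rho^{2d-1}=\Lambda t.
$$
In (b), integration over the slab gives $Cnt\rho^{d-1}=C\Lambda t/\ell$. ∎

The next lemma shows that disagreements occur at the required rate, however irregular the support is. Part (b) uses the pigeonholing of scales due to Bourgain (1986).

**Lemma 3.** *Let $r=\|x-y\|>0$, and let $a,b,b'$ be independent with law $\mu$.*

*(a) If $r\le R\le1$, then $\mathbb P\big(a,b\in B(x,R)\text{ and (1) holds}\big)\gtrsim R^{2d-1}r$.*

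*(b) There is a constant $r_0\in(0,1]$ such that (2) has probability $\gtrsim r$ whenever $r\le r_0$.*

*Proof.* By (4), there is a constant $\theta\in(0,1)$ such that $A_R=B(x,R)\setminus B(x,\theta R)$ satisfies $\mu(A_R)\ge cR^d$ for all $R\le1$. Put $e=(y-x)/r$. Then
$$
\|a-y\|^2=\|a-x\|^2-2r\langle a-x,e\rangle+r^2. \tag{5}
$$

(a) Let $w=\gamma rR$, with $\gamma\in(0,1)$ to be chosen. Partition $A_R$ into cells according to the two integers
$$i(a)=\lfloor\|a-x\|^2/w\rfloor,\qquad i'(a)=\lfloor\|a-y\|^2/w\rfloor.$$
A cell lies in a shell of volume at most $CwR^{d-2}$. By (5), on a cell the quantity $\langle a-x,e\rangle$ is confined to an interval of length $\gamma R$. Since $d\ge2$, this restriction selects a fraction at most $C\gamma^{1/2}$ of any sphere about $x$ of radius at least $\theta R$. Every cell thus has measure at most $C\gamma^{3/2}rR^{d-1}$.

The sum $i+i'$ takes at most $6R/(\gamma r)$ values on $A_R$. By the Cauchy–Schwarz inequality, the probability that $a,b$ lie in different cells with the same value of $i+i'$ is at least
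$$
\frac{\gamma r}{6R}\,\mu(A_R)^2-C\gamma^{3/2}rR^{d-1}\mu(A_R).
$$
For a small constant $\gamma$ this is $\gtrsim R^{2d-1}r$. On this event $i$ and $i'$ order the two points in strictly opposite ways, so (1) holds for $(a,b)$ or for $(b,a)$. Symmetry proves (a).

(b) Let $\pi$ be the density of $\mu$, and let $\sigma$ be the uniform probability measure on the unit sphere. We use Fourier transforms with frequency measured in cycles. The density of $\|b-b'\|$ at $s$ is a constant multiple of $s^{d-1}I(s)$, where
$$
I(s)=\int|\widehat\pi(\xi)|^2\,\widehat\sigma(s\xi)\,d\xi,\qquad \int|\widehat\pi|^2=\int\pi^2\le1/c_\lambda.
$$
We have $\widehat\sigma(\xi)\ge1/2$ for $\|\xi\|\le1/6$, and $|\widehat\pi(\xi)|\ge1/2$ for $\|\xi\|\le1/(6\sqrt d)$. Hence, for $s\le1$, the region $s\|\xi\|\le1/6$ contributes at least a constant $c_0>0$ to $I(s)$. Since $d\ge2$, $\widehat\sigma$ vanishes at infinity. So there is a constant $L\ge1$ such that the region $s\|\xi\|\ge L$ contributes at least $-c_0/4$.

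For $s\in[\theta R/2,2R]$, the remaining frequencies lie in
$$\{1/(12R)<\|\xi\|<2L/(\theta R)\}.$$
These sets are disjoint for the radii $R=\frac12(\theta/(24L))^k$, $k\ge0$. Among the first $\lceil4/(c_0c_\lambda)\rceil$ radii, choose one for which the integral of $|\widehat\pi|^2$ over this set is at most $c_0/4$. Then $R$ is bounded below by a constant, and $I\ge c_0/2$ on $[\theta R/2,2R]$. The density of $\|b-b'\|$ is therefore bounded below on that interval.

Choose a constant $\gamma\le\theta/2$ such that $|\langle a-x,e\rangle|\ge\gamma R$ on at least half of the mass of $A_R$. Suppose that $r\le\gamma R$. For such $a$, both $\|a-x\|$ and $\|a-y\|$ lie in $[\theta R/2,2R]$, and by (5) they differ by at least $\gamma r/3$. Integrating over $a$ proves (b). ∎

**Lemma 4.** *Let a machine hold $n-1$ pivots and the point $y=x+r\omega$, where $\omega$ is a fixed unit vector. If $\Lambda t\le4$, the probability that its comparisons are not constant over $r\in(0,t]$ is $O(\Lambda t)$.*

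*Proof.* Some pivot lies within $3t$ of $x$ with probability at most $Cnt^d\le C(\Lambda t)^d\lesssim\Lambda t$. Exclude this event. Ties that do not involve $y$ have probability zero. By continuity, the comparisons can then change only if, for some $r\in(0,t]$, there is a tie involving $y$ that affects them.

On a list machine, $y$ is always first in the list of $x$. So the tie occurs in the list of $y$ or of a pivot $a$, with at most $\ell$ points strictly ahead of the tied pair. The possibilities are
$$\|y-a\|=\|y-b\|,\qquad\|a-y\|=\|a-b\|,\qquad\|a-y\|=\|a-x\|.$$
Since $\|a-x\|\ge3t$, every point of $B(x,\|a-x\|/3)$ in the first case, and of $B(a,\|a-x\|/3)$ in the other two, is strictly ahead of the tied pair. The first two cases are thus counted by Lemma 2(a). The third forces $\langle a-x,\omega\rangle=r/2$ and is counted by Lemma 2(b).

On a quadruplet machine, ties $\|y-x\|=\|a-b\|$ have total probability $O(n^2t^d)$, and ties $\|a-y\|=\|a-x\|$ have total probability $O(nt)$. Every other tie equates $\|y-a\|$ with a distance involving a pivot $b\ne a$. Given the other pivots, this confines $b$ to a shell of width at most $4t$. There are $O(n^3)$ such ties, so their total probability is $O(n^3t)$. ∎

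### A.2 Proof of Lemma 1

(a) On a list machine with $r\le\rho$, (1) implies $\big|\|b-x\|-\|a-x\|\big|\le2r$. Hence $T$ is bounded by the count in Lemma 2(a) with $t=r$. If $r>\rho$, then $T\le\ell^2\le\Lambda r$.

On a quadruplet machine, fix any two points of a triple. Then (2) confines the third to a shell of width at most $2r$, so it has conditional probability $O(r)$. This gives $\mathbb ET\lesssim n^3r$.

(b) Constants may now depend on $p$. It suffices to show that
$$
\mathbb P(E,\ T\le c\Lambda r)\lesssim(\Lambda r)^{-p}, \tag{6}
$$
because the assertion is trivial for $t>c\Lambda r$. We may assume that $\Lambda r$, and hence $n$, exceeds a large constant.

*List machines.* Let $R=\varepsilon\rho$, where the constant $\varepsilon\le1$ is so small that $n\mu(B(x,3R))\le\ell/6$. If $r>R$, then $(nr^d)^2=\ell^2(r/\rho)^{2d}\gtrsim\Lambda r$. In this case $\mathbb P(E)\le e^{-cnr^d}$ gives (6).

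Suppose that $r\le R$, so that $\Lambda r\le\ell^2$. By the Chernoff bound, $B(x,3R)$ contains more than $\ell$ pivots with probability at most $2^{-\ell}\le2^{-\sqrt{\Lambda r}}$. Outside this event, each pivot in $B(x,R)$ is among the $\ell$ nearest to $x$ and among the $\ell$ nearest to $y$. Every pair in $B(x,R)$ satisfying (1) is then counted by $T$.

Form $2p$ disjoint groups of $\lfloor(n-1)/(2p)\rfloor$ pivots. Let $U$ count the pairs in one group that lie in $B(x,R)$ and satisfy (1). Lemma 3(a) gives $\mathbb EU\gtrsim\Lambda r$. Given one member of a pair, the pair is counted with probability $O(R^{d-1}r)$. Disjoint pairs are independent, so
$$
\operatorname{Var}U\lesssim(1+nR^{d-1}r)\,\mathbb EU\lesssim(1+\Lambda r/\ell)\,\mathbb EU\lesssim\sqrt{\Lambda r}\;\mathbb EU.
$$
Chebyshev's inequality gives $\mathbb P(U\le\mathbb EU/2)\lesssim(\Lambda r)^{-1/2}$. This happens in all $2p$ groups with probability $O((\Lambda r)^{-p})$, which proves (6).

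*Quadruplet machines.* If $r>r_0$, then $\mathbb P(E)\le e^{-cn}$ and $\Lambda r\lesssim n^3$, which gives (6). Otherwise, form $3p$ equal groups, and let $U$ count the triples in one group that satisfy (2). Lemma 3(b) gives $\mathbb EU\gtrsim n^3r$. The conditional bound from part (a) gives $\operatorname{Var}U\lesssim(1+n^2r)\mathbb EU$. Therefore
$$\mathbb P(U\le\mathbb EU/2)\lesssim(n^3r)^{-1}+n^{-1}\lesssim(\Lambda r)^{-1/3},$$
and independence of the groups gives (6). ∎

### A.3 Proof of Theorem 1

Fix $x\in\Omega$, let $\mathcal X$ denote all training features, and put $r_{ji}=\|X^j_{(i)}-x\|$. Define
$$
v(h)=N_-(h)h^d,\qquad W(h)=\sum_j\sum_{i\le k_j(h)}(1+r_{ji}/h)^2.
$$

**Lemma 5.** *There are constants $c_1,C_1>0$ such that, for every $h\in(0,1]$, every integer $p\ge1$ and every positive $w\ge v(h)$,*
$$
\mathbb P\big(K(h)<c_1v(h)\big)\le e^{-cv(h)},\qquad\mathbb P\big(W(h)>C_1w\big)\le C_pw^{-p}.
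$$

*Proof.* Let $v_j=n_jh^d\,\mathbb I(\Lambda_jh\ge1)$, and let $W_j$ be the contribution of machine $j$ to $W(h)$. Machines with $\Lambda_jh<1$ contribute nothing.

Suppose that $n_jh^d<1\le\Lambda_jh$. Integrate over the position $y$ of the nearest point, and write $r=\|x-y\|$. Lemma 1(a) and Markov's inequality give, for a small constant $\varepsilon$,
$$
\mathbb P(k_j(h)=1)\ge n_j\int_{r\le\varepsilon h}\big(1-Cn_jr^d-Cr/h\big)\,d\mu(y)\gtrsim v_j.
$$
Lemma 1(b), with $t=\Lambda_jh$ and exponent $2p+d+1$, gives
$$
\mathbb EW_j^p\le C_pn_j\int(1+r/h)^{2p}\min(1,h/r)^{2p+d+1}\,dy\le C_pv_j.
$$
For these machines put $W_j'=W_j$.

Suppose next that $n_jh^d\ge1$. Then $k=k_j(h)$ is deterministic and lies in $[v_j/2,v_j]$. By (4) and the Chernoff bound, there is a constant $t_0$ such that $\mathbb P(r_{jk}>th)\le e^{-cv_jt^d}$ for all $t\ge t_0$. Put $W_j'=W_j\,\mathbb I(r_{jk}>t_0h)$. Then
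$$W_j\le(1+t_0)^2v_j+W_j',\qquad\mathbb E(W_j')^p\le C_pv_j^pe^{-cv_j}\le C_pv_j.$$

Thus $K(h)$ is a sum of independent, possibly degenerate, Bernoulli variables with total mean $\gtrsim v(h)$. The Chernoff bound proves the first assertion.

The second assertion is trivial for $w<1$. For $w\ge1$, Rosenthal's inequality gives
$$
\mathbb E\Big|\sum_j(W_j'-\mathbb EW_j')\Big|^{2p}\le C_p\big(v(h)+v(h)^p\big)\le C_pw^p.
$$
The centered sum therefore exceeds $w$ with probability at most $C_pw^{-p}$. Outside this event, $W(h)\le Cv(h)+w$, with $C$ independent of $p$. ∎

By Assumption 2,
$$
\mathrm{Bias}(h):=\Big|\mathbb E[S(h)\mid\mathcal X]-K(h)\big(\eta(x)-\tfrac12\big)\Big|\le C_\beta\sum_j\sum_{i\le k_j(h)}r_{ji}^\beta\le C_\beta h^\beta W(h). \tag{7}
$$
The sets of votes increase with the bandwidth. The Cauchy–Schwarz inequality therefore also gives
$$
\mathrm{Bias}(h')\le C_\beta h^\beta\sqrt{K(h')W(h)}\qquad(h'\le h). \tag{8}
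$$

Now let $h$ be as in Theorem 1, and put $\kappa=\min\{1,1/(C_1C_\beta^2)\}$. Let $h_0$ be the smallest point of the dyadic grid of Algorithm 1 that satisfies
$$v(h_0)h_0^{2\beta}\ge\kappa\log N.$$
Since $h\ge1/N$, this point exists and $h_0\le2h$. Put $h_1=h_0/2$ and $w=\kappa h_1^{-2\beta}\log N$. If $h_1$ belongs to the grid, then $v(h_1)\le w$.

Let $G$ be the event that the following three statements hold.

1. $K(h_0)\ge c_1v(h_0)$ and $W(h_0)\le C_1v(h_0)$.
2. If $h_1$ belongs to the grid, then $W(h_1)\le C_1w$.
3. At every grid point $h'$, $\ |S(h')-\mathbb E[S(h')\mid\mathcal X]|\le\sqrt{K(h')\log N}$.

Given $\mathcal X$, the voters are fixed and their labels are independent. By Hoeffding's inequality, the third statement fails with probability $O(N^{-2}\log N)$. Both $v(h_0)$ and $w$ are at least $\kappa h_0^{-2\beta}$. Also $h_0^{\beta(1+\alpha)}\ge h_0^{2\beta+d}\ge\kappa/N$. Lemma 5 with $p\ge(1+\alpha)/2$ now yields
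$$\mathbb P(G^c)\lesssim h_0^{\beta(1+\alpha)}.$$

Work on $G$, and suppose that $\eta(x)>1/2$; the case $\eta(x)<1/2$ is symmetric. At a grid point $h'<h_0$, (8) gives $\mathrm{Bias}(h')\le\sqrt{K(h')\log N}$. Hence $S(h')\ge-2\sqrt{K(h')\log N}$. The last two stopping conditions fail at $h'$, because $h'<1$ and $v(h')h'^2\le v(h')h'^{2\beta}<\log N$. Any stop before $h_0$ therefore returns the correct label.

At $h_0$, (7) gives
$$
S(h_0)\ge K(h_0)\big(\zeta(x)-Ch_0^\beta\big)-\sqrt{K(h_0)\log N},
$$
and $\sqrt{\log N/K(h_0)}\lesssim h_0^\beta$. So there is a constant $C_2$ such that $S(h_0)>2\sqrt{K(h_0)\log N}$ whenever $\zeta(x)\ge C_2h_0^\beta$. For these $x$, the algorithm is correct on $G$.

Assumption 3 extends to all $t>0$ after enlarging its constant. Integrating over $x$ gives
$$
\mathcal R(\widehat f)\lesssim h_0^\beta\,\mathbb P\big(\zeta(X)<C_2h_0^\beta\big)+h_0^{\beta(1+\alpha)}\lesssim h^{\beta(1+\alpha)}.\qquad∎
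$$

### A.4 Proof of Theorem 2

Here $v(h)\ge h^{-2\beta}$. By Lemma 5 and (7), outside an $\mathcal X$-measurable event of probability $O(h^{\beta(1+\alpha)})$,
$$K(h)\ge c_1h^{-2\beta},\qquad\mathrm{Bias}(h)\le C_3h^\beta K(h).$$
Put $\delta=2C_3h^\beta$. If these bounds hold and $\zeta(x)\ge\delta$, Hoeffding's inequality bounds the conditional error probability by
$$e^{-K(h)\zeta(x)^2/2}\le e^{-c\zeta(x)^2/\delta^2}.$$
Split according to $\zeta(X)<\delta$ and $2^i\delta\le\zeta(X)<2^{i+1}\delta$. Assumption 3 gives
$$
\mathcal R(\widehat f_h)\lesssim\delta^{1+\alpha}\Big(1+\sum_{i\ge0}2^{i(1+\alpha)}e^{-c4^i}\Big)\lesssim h^{\beta(1+\alpha)}.\qquad∎
$$

### A.5 Proof of Theorem 3

We modify the hypercube construction of Audibert and Tsybakov (2007). By Lemma 4, a small machine rarely sees how far a close point is from $x$, although it may see the direction. We therefore flip the Bayes label at $x$ by a perturbation that integrates to zero along every ray from $x$. This perturbation depends on $x$, so the prior must be rich enough to absorb it for all queries at once.

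Replacing $h$ by $h/24$, we may assume that $h\le1/24$.

**Step 1: perturbations that cancel along rays.** Fix a smooth function $\psi$ supported in $(3,4)$ with $\int\psi(r)r^{d-1}dr=1$. For $\|u\|\le1/2$ and a unit vector $\omega$, let $L_u(\omega)$ be the distance from $u$ to the unit sphere in direction $\omega$. Define
$$G_u(u+r\omega)=L_u(\omega)^d\,\psi(r)/d.$$
Then
$$
\int_0^4\big(\mathbb I_{B(0,1)}-G_u\big)(u+r\omega)\,r^{d-1}\,dr=0\qquad\text{for every }\omega. \tag{9}
$$
The function $G_u$ is supported in $\{5/2\le\|z\|\le9/2\}$, and each of its derivatives is bounded uniformly in $u$.

Let $e_1,e_2,\dots$ be the real trigonometric basis on $[-6,6]^d$, ordered by frequency and normalized to have supremum one. The Lipschitz constant of $e_\nu$ is $O(\nu)$. By smoothness,
$$G_u=\sum_\nu\gamma_\nu(u)e_\nu,\qquad|\gamma_\nu(u)|\le C_4\nu^{-5},$$
uniformly in $u$. Let $\xi_\nu$ be independent and uniform on $[-8C_4\nu^{-3},8C_4\nu^{-3}]$. For every $u$, the laws of the sequences $\xi$ and $\xi-2\gamma(u)$ satisfy
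$$
\mathrm{TV}\big(\xi,\ \xi-2\gamma(u)\big)\le\sum_\nu\frac{1}{8\nu^2}<\frac14. \tag{10}
$$

Fix a smooth $\chi$ with values in $[0,1]$, supported in $\{2<\|z\|<5\}$ and equal to one on $\{5/2\le\|z\|\le9/2\}$. Put $A=1+8C_4\sum_\nu\nu^{-3}$. For $s\in\{-1,1\}$ define
$$
\varphi_{s,\xi}(z)=\begin{cases}s,&\|z\|\le1,\\ s+(A-s)(\|z\|-1),&1<\|z\|<2,\\ A+\chi(z)\sum_\nu\xi_\nu e_\nu(z),&\|z\|\ge2.\end{cases}
$$
These functions are uniformly bounded and uniformly Lipschitz, and they equal $A$ for $\|z\|\ge5$. Outside the annulus $\{1<\|z\|<2\}$ we have $|\varphi_{s,\xi}|\ge1$ and
$$
\varphi_{1,\xi-2\gamma(u)}-\varphi_{-1,\xi}=2\big(\mathbb I_{B(0,1)}-G_u\big)\quad\text{almost everywhere}. \tag{11}
$$

**Step 2: the prior.** Let $J=\lceil h^{\alpha\beta/d-1}/24\rceil$ and $Q=[0,12hJ]^d\subset[0,1]^d$. Since $\alpha\beta\le d$, we have $\lambda(Q)\asymp h^{\alpha\beta}$. Divide $Q$ into cubes of side $12h$ with centers $z_i$. Let $\Omega$ be $[0,1]^d$ with the gaps $\{h<\|z-z_i\|<2h\}$ removed, and let $\mu$ be uniform on $\Omega$.

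Draw independent uniform signs $s_i$ and independent copies $\xi^i$ of $\xi$. For a small constant $\kappa>0$, set
$$
\eta(z)=\frac12+\kappa\,\mathrm{dist}(z,Q)^\beta+\kappa h^\beta\Big\{A+\sum_i(\varphi_{s_i,\xi^i}-A)\Big(\frac{z-z_i}{h}\Big)\Big\}.
$$
We check the three assumptions.

For Assumption 1, the gaps have total volume at most $3^{-d}$, so the density is bounded above and below. Let $z\in\Omega$ and $r\le1$. If $r\le8h$, use the fact that $z$ belongs to a closed ball or cube inside $\Omega$ of diameter between $h$ and $2h$. If $r>8h$, each gap meeting $B(z,r/2)$ surrounds a ball that lies in $\Omega\cap B(z,r)$ and has at least $2^{-d}$ times the volume of the gap. In both cases $\lambda(\Omega\cap B(z,r))\ge cr^d$, with $c$ depending only on $d$.

The expression in braces is bounded and has Lipschitz constant $O(1/h)$. So Assumption 2 holds for small $\kappa$. We also take $\kappa$ so small that $\eta\in[1/4,3/4]$, including when one $\xi^i$ is shifted by $-2\gamma(u)$.

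For Assumption 3, note that $\zeta\ge\kappa h^\beta$ on $\Omega$. For $\kappa h^\beta<t\le1/2$, the set $\{\zeta<t\}$ lies within distance $(t/\kappa)^{1/\beta}$ of $Q$. Its measure is $O(h^{\alpha\beta}+t^{d/\beta})=O(t^\alpha)$.

**Step 3: the information in the records.** Fix $x=z_i+hu$ with $\|u\|\le1/2$, and fix the parameters of all other cubes. Let $\eta_0$ and $\eta_1$ correspond to the parameters $(-1,\xi)$ and $(1,\xi-2\gamma(u))$ in cube $i$. On $\Omega$ they agree outside $D=B(x,4h)$ and differ by at most $C\kappa h^\beta$. The density $\pi$ of $\mu$ is constant on $\Omega$ and zero on the gaps, so (9) and (11) give
$$
\int_0^{4h}(\eta_1-\eta_0)(x+r\omega)\,\pi(x+r\omega)\,r^{d-1}\,dr=0\qquad\text{for every }\omega. \tag{12}
$$
We claim that the Kullback–Leibler divergence between the two laws of one machine's record satisfies
$$
\mathrm{KL}\le C\kappa^2\,nh^{2\beta+d}\min(1,\Lambda h), \tag{13}
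$$
with $C$ independent of $\kappa$. If $\Lambda h\ge1$, this bound holds even for the machine's full sample.

Suppose that $\Lambda h<1$. Call the sample *hidden* if exactly one of its points, say $x+r\omega$, lies in $D$, and the comparisons stay the same as $r$ varies over $(0,4h]$. Define a statistic $Z$ as follows. For a hidden sample, $Z$ reveals everything except the radius $r$. For any other sample, it reveals everything. The record is a function of $Z$.

Given that exactly one point lies in $D$, being hidden depends only on its index, its direction $\omega$ and the other features. Integrating out $r$ and using (12) shows that the two laws of $Z$ agree on the hidden event. The features have the same law under both hypotheses, and being hidden does not depend on the labels. Consequently,
$$
\mathrm{KL}\le C\kappa^2h^{2\beta}\,n\,\mathbb P(X_1\in D,\ \text{the sample is not hidden}).
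$$
Given $X_1\in D$, another point lies in $D$ with probability $O(nh^d)=O(\Lambda h)$. By Lemma 4, the comparisons change along the ray with probability $O(\Lambda h)$. Since $\mu(D)\lesssim h^d$, this proves (13).

The machines are independent, so the total divergence is at most $C\kappa^2N_+(h)h^{2\beta+d}\le C\kappa^2$. Take $\kappa$ so small that this is at most $1/2$. By Pinsker's inequality, the two joint laws of the records are within $1/2$ in total variation.

**Step 4: the Bayes regret.** Let $\widetilde f$ be comparison-based. Index probabilities by the parameters of cube $i$, and let $\mathbb E$ average over the prior. By (10) and Step 3, the average probability that $\widetilde f(x)\ne f^*(x)$ is at least
$$
\frac12\,\mathbb E\Big[\mathbb P_{-1,\xi}(\widetilde f(x)=1)+\mathbb P_{1,\xi-2\gamma(u)}(\widetilde f(x)=0)\Big]-\frac18\ \ge\ \frac18.
$$
This holds on $\bigcup_iB(z_i,h/2)$. That set has measure $\gtrsim h^{\alpha\beta}$, and $\zeta=\kappa h^\beta$ on it. The regret averaged over the prior is therefore $\gtrsim h^{\beta(1+\alpha)}$. ∎

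### A.6 Proof of Theorems 4 and 6

Put $h_N=N^{-1/(2\beta+d)}$. Since $N_+\le N$, Theorem 3 always gives $\mathcal R^*\gtrsim h_N^{\beta(1+\alpha)}$.

Suppose that (3) holds, necessarily with $c\le1$. Then $N_-(h)\ge cN$ for $h\ge h_N/c$. For large $N$, apply Theorem 2 with $h=h_N/c$, and Theorem 1 with $h=c^{-1}(\log N/N)^{1/(2\beta+d)}$. This gives both upper bounds.

Suppose instead that no $c$ satisfies (3) for all large $N$. Fix $c\in(0,1/2)$, and put $A=(2c)^{-1/(2\beta+d+1)}\ge1$. For infinitely many $N$,
$$N_+(Ah_N)\le cN+cAN\le2cAN.$$
Theorem 3 then applies with $h=Ah_N$ and gives
$$\limsup_{N\to\infty}\ \mathcal R^*/h_N^{\beta(1+\alpha)}\gtrsim A^{\beta(1+\alpha)}.$$
Letting $c\to0$ shows that the limit superior is infinite. This proves Theorem 4, and Theorem 6(a) is a special case.

For Theorem 6(b), apply Theorem 2 with $h=1/\Lambda$ and Theorem 3 with $h=(N\Lambda)^{-1/(2\beta+d+1)}$. ∎

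### A.7 Proof of Theorem 5

The uncalibrated observations determine the quadruplet records, so the upper bounds carry over. It remains to transfer Theorem 3, after which Section A.6 applies unchanged. We reduce to comparisons by Ramsey's theorem, in the manner of Moran et al. (1985).

Fix a classifier $\widetilde f$ and $\varepsilon>0$. All regrets below are averaged over the prior of Section A.5. Let $q=\sum_j\binom{n_j+1}{2}$ be the number of observed distances. Partition $[0,\sqrt d]$ into $I$ equal intervals. Give a distance from machine $j$ that falls in the $i$th interval the index $(j-1)I+i$. For large $I$, the $q$ indices are distinct with probability at least $1-\varepsilon$.

Take integers $H_1<\dots<H_{mI}$, to be chosen below, and independent variables $V_1,\dots,V_{mI}$ uniform on $[0,1/2]$. For a distance $t$ with index $k$ on machine $j$, set
$$g_j(t)=H_k+V_k+\tau t,\qquad\tau=\varepsilon/(2q\sqrt d).$$
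Each $g_j$ is strictly increasing. Given the data and the query, if the indices are distinct, deleting the terms $\tau t$ changes the law of the observations by at most $\varepsilon$ in total variation.

For an increasing $q$-tuple $\mathbf H$ of positive integers, define a comparison-based classifier $\widetilde f_{\mathbf H}$ as follows. Sort the $q$ pairs first by machine and then by distance. Assign the entries of $\mathbf H$ to them in this order, add independent uniform noise on $[0,1/2]$, and run $\widetilde f$ on the result.

For a set $\mathbf k$ of $q$ indices, let $r_{\mathbf k}(\mathbf H)\in[0,1]$ be the contribution to the regret of $\widetilde f_{\mathbf H}$ from the event that the occupied indices are exactly $\mathbf k$. By the preceding two paragraphs,
$$
\mathbb E_V\,\mathcal R(\widetilde f)\ge\sum_{\mathbf k}r_{\mathbf k}\big((H_k)_{k\in\mathbf k}\big)-\varepsilon.
$$

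Let $M$ be the number of sets $\mathbf k$. Color each $q$-subset $\mathbf H$ of the positive integers by the vector $(\lfloor Mr_{\mathbf k}(\mathbf H)/\varepsilon\rfloor)_{\mathbf k}$. There are finitely many colors, so Ramsey's theorem provides an infinite set whose $q$-subsets all have the same color. Choose $H_1,\dots,H_{mI}$ in this set, and put $\mathbf H_0=(H_1,\dots,H_q)$. Then
$$
\mathbb E_V\,\mathcal R(\widetilde f)\ge\sum_{\mathbf k}r_{\mathbf k}(\mathbf H_0)-2\varepsilon\ge\mathcal R(\widetilde f_{\mathbf H_0})-3\varepsilon\ge ch^{\beta(1+\alpha)}-3\varepsilon,
$$
where the last inequality is Step 4 of Section A.5. Some fixed value of $V$, and hence some fixed $g_1,\dots,g_m$, attains this bound. Since $\varepsilon$ is arbitrary, the theorem follows. ∎
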